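\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tl}{\underline{\theta}}
\newcommand{\thi}{\overline{\theta}}
\newcommand{\slow}{\underline{s}}
\newcommand{\shigh}{\overline{s}}
\newcommand{\D}{\Delta\theta}

\title{Buyer-Induced Privacy Follows from Two Linear Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the equilibrium theorem of Ananthakrishnan, Ding, Werner, Karimireddy and Jordan for a price-discrimination game in which buyers can pay to disguise their valuations. Existence and uniqueness both follow from the signs of two linear expressions, one for the seller and one for the buyers. The published statement needs a correction. Its proof lets the seller react to the buyers' evasion probabilities, whereas its game keeps them hidden. Our argument covers both readings at once. When the probabilities are observed, the published strategies are the equilibrium for all parameters. When they are hidden, the published statement is false in one parameter region, and changing a single pricing probability repairs it. We also determine the sense in which the equilibrium is unique.
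\end{abstract}

\section{Introduction}

Can privacy emerge from self-interest, without a designer to impose it? \citet{adwkj}, henceforth ADWKJ, study this question in a market where a seller may base prices on signals sent by buyers. Their main theorem (Theorem~1 of that paper) describes the equilibrium. Once tracking is likely enough, buyers with a high valuation imitate those with a low valuation with an explicit probability $q^*$. This behavior resembles randomized response, and they call it \emph{buyer-induced privacy}.

Two comparisons drive the result. The seller weighs the extra sales from a discount against the revenue it gives away. A buyer weighs the chance of getting the discount against the cost of a disguise. We show that these comparisons suffice for a complete proof. They also show where it matters whether the seller can see how often buyers disguise themselves.

\subparagraph{Motivating example.}
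Take the parameters of the simulations in ADWKJ: valuations $5$ and $15$ are equally likely, and a disguise costs the buyer $5$. Suppose that the seller always sees signals. The published strategies charge $5$ after a low signal and $15$ after a high signal, and high-valuation buyers evade half of the time. Such a buyer earns $15-5-5=5$ by evading and $0$ by telling the truth. If the seller cannot detect the change, the buyer should always evade, so these strategies are not an equilibrium.

There are two ways to restore equilibrium. If the seller sees the evasion rate, then any rate above one half ends the discount, and this deters the buyer. If the seller does not see it, then the discount must be offered only half of the time, which leaves the buyer indifferent. The evasion rate is one half in both cases.

\subsection{Preview of contributions}

We call the game \emph{covert} when evasion probabilities are hidden, as in the definition given by ADWKJ. We call it \emph{overt} when they are observed, as in their proof. Theorem~\ref{thm:main} establishes the following by one argument that uses no outside results.
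\begin{enumerate}
\item In the overt game, all five parts of the published equilibrium hold for all parameters.
\item In the covert game, all five parts hold unless they call for buyers to randomize. In that case the published theorem is false. Four parts survive, including the formula for $q^*$, but the seller must also randomize after a low signal.
\item In both games the symmetric equilibrium is unique on the path of play, with boundary ties broken as in the published statement. Other equilibria only redistribute the same total evasion among the buyers. None of these qualifications can be removed (Remark~\ref{rem:sharp}).
\end{enumerate}

The original proof solves the signal-blind seller's problem, computes a posterior and a piecewise payoff for the signal-aware seller, and then maximizes a buyer payoff with four indicator terms in two parameter regimes. It does not rule out other equilibria. Three observations remove these calculations. First, with unnormalized weights in place of posteriors, the seller's comparison is linear in the evasion rate. Second, the signal-blind seller solves the same problem at evasion rate one. Third, the signal-blind price adds only a constant to a buyer's payoff, and what remains is a single product.

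\subsection{Related work}

The closest work is ADWKJ. The model, both thresholds, and the idea of evading up to the seller's point of indifference are theirs. We know of no other proof of their theorem and of no earlier correction. The individual steps below are familiar from other models, and our contribution is to combine them into a short and complete proof for this one.

In the literature on \emph{market segmentation}, a pool of buyers that leaves the seller indifferent among its valuations is an extremal market of \citet{bbm}. In a two-type example, \citet{kuang} argue that high-valuation consumers enter a discounted segment until it is extremal. We use the same reasoning to determine the evasion rate.

Equilibria in which high-valuation buyers randomize to conceal their type are standard in work on \emph{behavior-based price discrimination}; see \citet{hart} and the survey by \citet{fvb}. \citet{lin} analyze a two-valuation model with social signals in which only high types manipulate and the seller may randomize its pricing.

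The effect of \emph{commitment to a mixed strategy} is well known for inspection games \citep{avenhaus} and leadership games \citep{vsz}. From that literature we take the argument that a follower must break a tie in the leader's favor, since the leader could otherwise perturb the commitment. \citet{prs} contrast covert and observable falsification in test design, and our terminology follows that distinction.

\section{A Price-Discrimination Game}\label{sec:game}

We restate the model of ADWKJ. There are $n\ge1$ buyers and one seller. Throughout, $0<\tl<\thi$, $0<\mu<1$, $0\le\alpha\le1$ and $c_B>0$, and we write $\D=\thi-\tl$.

\begin{definition}[PD game]\label{def:game}
Play proceeds in five steps.
\begin{enumerate}
\item \textbf{Nature's move.} Buyer $i$ privately learns a valuation $\theta_i$, which is $\thi$ (the high type) with probability $\mu$ and $\tl$ (the low type) otherwise. The seller privately learns whether it is \emph{signal aware}, which has probability $\alpha$, or \emph{signal blind}. All draws are independent.
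\item \textbf{Signaling stage.} Each buyer sends $\slow$ or $\shigh$. The truthful signal is $\slow$ for a low type and $\shigh$ for a high type. Sending the other signal is \emph{evasion}.
\item \textbf{Pricing decision.} An aware seller posts one positive price for each signal. A blind seller posts one positive price for everybody.
\item \textbf{Purchase decisions.} Buyer $i$ accepts or rejects the resulting price $p_i$.
\item \textbf{Utilities.} A sale gives $\theta_i-p_i$ to the buyer and $p_i$ to the seller. Each evasion costs the evading buyer $c_B$ and the seller $c_S$.
\end{enumerate}
\end{definition}

\subparagraph{Mixed strategies.}
As in ADWKJ, the seller chooses a price distribution for each of three \emph{pools}: the senders of $\slow$ and the senders of $\shigh$ when aware, and all buyers when blind. Let $r$ be the probability that the aware seller charges $\tl$ after $\slow$. Let $q_i$ be the probability that the high type of buyer $i$ evades, and let $q=\frac1n\sum_i q_i$ be the \emph{evasion rate}.

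Definition~\ref{def:game} as written is the \emph{covert} game, in which a change in $q_i$ leaves the seller's price distributions fixed. In the \emph{overt} game, the numbers $q_i$ are chosen simultaneously and made public before Nature moves, and later play may depend on them. Each $q_i$ is a binding, nonrandom choice, made to maximize the utility of buyer $i$'s high type.

\subparagraph{Solution concept.}
In a \emph{perfect Bayes Nash equilibrium} (PBNE), every decision is optimal given the player's beliefs, and beliefs obey Bayes' rule wherever it applies. Thus the seller weights the two types in a pool by their expected numbers there. It may hold any belief about a signal that is sent with probability zero.

The weak inequalities in the published statement break ties on two parameter boundaries. We make that convention explicit and impose no tie-breaking elsewhere.

\begin{assumption}\label{ass:ties}
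If $\alpha\D=c_B$, a buyer for whom truthful signaling is optimal signals truthfully. If $\tl=\mu\thi$, a seller with two optimal prices picks the lower one.
\end{assumption}

Define
\[
\rho=\frac{(1-\mu)\tl}{\mu\D}
\qquad\text{and}\qquad
q^*=\min\{1,\rho\}.
\]
Then $\rho>0$, and $\rho-1$ has the sign of $\tl-\mu\thi$.

\begin{theorem}\label{thm:main}
Both the overt and the covert PD game have a PBNE with the following play.
\begin{enumerate}[(a)]
\item Low types signal $\slow$.
\item High types evade with probability $q^*$ if $\alpha>c_B/\D$, and with probability $0$ otherwise.
\item The aware seller charges $\thi$ after $\shigh$. After $\slow$, it charges $\tl$ with probability $r^*$ and $\thi$ otherwise, where
\[
r^*=\begin{cases}
c_B/(\alpha\D) & \text{if the game is covert, $\alpha>c_B/\D$ and $\tl<\mu\thi$,}\\
1 & \text{in all other cases.}
\end{cases}
\]
\item The blind seller charges $\tl$ if $\tl\ge\mu\thi$, and $\thi$ otherwise.
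\item Buyer $i$ purchases exactly when $p_i\le\theta_i$.
\end{enumerate}
Every PBNE has the evasion rate in (b) and satisfies (a), (c), (d) and (e) on the path of play. In particular, the PBNE with $q_1=\dots=q_n$ is unique on the path of play.
\end{theorem}

Appendix~\ref{app:main} contains the full proof. Its two comparisons are the seller's gain $\mu\D(\rho-q)$ from a discount after $\slow$ and the high type's gain $\alpha\D\,r-c_B$ from evasion.

\begin{remark}[Relation to the published statement]
Theorem~1 of ADWKJ asserts (a)--(e) with $r^*=1$ throughout. (The formula in their part (e) reverses the inequality, so we follow their wording.) Theorem~\ref{thm:main} confirms these strategies in the overt game for all parameters. In the covert game they form a PBNE if and only if $\alpha\le c_B/\D$ or $\tl\ge\mu\thi$. The calculation in Appendix~A.1 of ADWKJ belongs to the overt game: in their buyer payoff $g(q)$, the seller withdraws the discount as soon as the buyer deviates to some $q>q^*$.
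\end{remark}

\begin{remark}[Extent of uniqueness]\label{rem:sharp}
Each qualification on uniqueness is necessary, as the covert game shows.
\begin{itemize}
\item \emph{Individual probabilities.} If $\alpha\D>c_B$ and $\rho<1$, high types are indifferent between the signals, and the seller's problem depends only on $q$. Any $(q_i)$ with mean $q^*$ therefore gives a PBNE.
\item \emph{Off-path play.} If $\alpha\D>c_B$ and $\rho>1$, nobody sends $\shigh$. The seller may attribute that signal to a high type with probability $\tl/\thi$, which makes both prices optimal. It may then charge $\tl$ after $\shigh$ with any probability up to $1-c_B/(\alpha\D)$ without attracting a deviation.
\item \emph{Boundary ties.} Without Assumption~\ref{ass:ties}, every $q\le q^*$ with $r=1$ gives a PBNE when $\alpha\D=c_B$, and the blind seller may use either price when $\tl=\mu\thi$.
\end{itemize}
\end{remark}

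Where the two games differ, only the high types' utility is affected.

\begin{corollary}[Utilities]\label{cor:util}
Suppose that $\alpha>c_B/\D$ and $\tl<\mu\thi$. In the symmetric PBNE of either game, the seller earns $\mu\thi-\mu q^*c_S$ per buyer and low types earn $0$. High types earn $q^*(\alpha\D-c_B)>0$ in the overt game and $0$ in the covert game.
\end{corollary}

See Appendix~\ref{app:util} for the proof. Corollary~1(b) of ADWKJ states that high types strictly prefer $\alpha=1$ to $\alpha=0$ when $\tl<\mu\thi$ and $c_B<\D$. Since they earn $0$ at $\alpha=0$, this holds in the overt game but not in the covert game.

\section{Conclusion}

The equilibrium of the PD game is determined by the seller's gain from a discount and the buyer's gain from evasion. The level of buyer-induced privacy found by ADWKJ, and the threshold at which it appears, do not depend on whether the seller observes evasion probabilities. When evasion is partial, however, buyers profit from it only if they can commit to it publicly.

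\appendix

\section{Proofs from Section~\ref{sec:game}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix any PBNE of either game.

\medskip\noindent\emph{What does the seller charge?}
Evasion costs are sunk, so the seller maximizes revenue in each pool. Let the low and high types in a pool have weights $\ell$ and $h$, not both zero. A price $p$ earns $(\ell+h)p$ if $p\le\tl$, earns $hp$ if $\tl<p\le\thi$, and earns $0$ otherwise, except that it earns less if indifferent buyers decline. The supremum of revenue can therefore be attained only at $\tl$ or $\thi$, and only if indifferent buyers accept. This gives (e) on the path of play. It also gives (a): no belief leads to a price below $\tl$, so a low type gains nothing by paying $c_B$.

By (a), if $q<1$ then the pool sending $\shigh$ has $\ell=0$ and is charged $\thi$. The pool sending $\slow$ has $(\ell,h)=(1-\mu,\mu q)$, so the gain from charging it $\tl$ rather than $\thi$ is $\ell\tl-h\D=\mu\D(\rho-q)$. Both prices are optimal if $q=\rho$, and otherwise
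\begin{equation}\label{eq:seller}
r=1\ \text{ if } q<\rho,
\qquad\qquad
r=0\ \text{ if } q>\rho.
\end{equation}
The blind seller faces these same weights with $q=1$. With Assumption~\ref{ass:ties}, this gives (d).

\medskip\noindent\emph{How often do high types evade?}
Their surplus from the blind seller is a constant, which we drop. What remains of the utility of buyer $i$'s high type is
\begin{equation}\label{eq:buyer}
q_i\,(\alpha\D\,r-c_B),
\end{equation}
because $\shigh$ is either never sent or met with the price $\thi$. If $q<1$, the same formula evaluates deviations. In every case, truthful signaling secures at least $0$.

If $\alpha\D\le c_B$, this forces $q=0$ (by Assumption~\ref{ass:ties} at equality), and then $r=1$. Now let $\alpha\D>c_B$. If $q>q^*$, then $r=0$ by \eqref{eq:seller}, so \eqref{eq:buyer} is negative for some buyer. If $q<q^*$, some buyer can raise $q_i$ slightly while $r$ stays at $1$, which increases \eqref{eq:buyer}. Hence $q=q^*$, the rate in (b).

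It remains to find $r$ when $q=q^*$. If $q^*=1$, then $r=1$ by \eqref{eq:seller} and Assumption~\ref{ass:ties}. If $q^*<1$, then $0<q=\rho<1$, so some buyer can lower $q_i$ and some buyer can raise it. In the covert game $r$ does not react, so the slope in \eqref{eq:buyer} must vanish, giving $r=c_B/(\alpha\D)$. In the overt game an arbitrarily small reduction of a positive $q_i$ makes $r=1$, which is profitable unless $r=1$ already. This gives (c).

\medskip\noindent\emph{Why is this play an equilibrium?}
Let the seller attribute $\shigh$ to a high type and use Bayes' rule in the other pools. In the overt game, after any commitments, set $r=1$ if $q\le\rho$ and $r=0$ otherwise, and keep the remaining rules in (a) and (c)--(e). Purchases are optimal, and by the first step so are the prices and the low types' signals. Formula \eqref{eq:buyer} now evaluates every deviation of a high type. If $\alpha\D\le c_B$, it is maximized at $q_i=0$. Otherwise it is maximized at $q_i=q^*$. Indeed, in the covert game its slope is positive if $q^*=1$ and zero if $q^*<1$. In the overt game it increases on $[0,q^*]$ and is negative beyond.
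\end{proof}

\subsection{Proof of Corollary~\ref{cor:util}}\label{app:util}

\begin{proof}
Here $q=\rho<1$, so $\thi$ is an optimal price in all three pools. Revenue per buyer is therefore $\mu\thi$, and the seller's expected evasion cost per buyer is $\mu q^*c_S$. Low types never evade and never see a price below $\tl$, so they earn $0$. The blind seller charges $\thi$, so \eqref{eq:buyer} is a high type's entire utility. Substituting $q_i=q^*$ and $r=r^*$ gives the stated values.
\end{proof}

\end{document}
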